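# Product Appeal and Overexposure in Social Networks: When a Better Product Earns Less

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the overexposure model, a cascade earns one unit for each accepting node it reaches and loses one for each rejecting node. A known example shows that making the product more appealing can lower the optimal payoff. We determine the size of this effect on undirected networks with $n$ nodes and a budget of $k\le n$ seeds. As the appeal rises from 0 to 1, the drops in the optimal payoff add up, in the worst case, to $\frac n2\log_2\frac{n}{k+\log_2 n}+O(n)$. For $1\le t\le n/10$, the worst-case number of oscillations of amplitude $t$ is $\Theta\big(\frac nt\log(2\min\{t,k,\frac nt,\frac nk\})\big)$. Networks of maximum degree three have no drops. At maximum degree four, the worst-case total is $\Theta(n)$ with one seed and $\Theta(n\log n)$ with two. When criticalities are independent and uniform, the expected total is $O(n)$ for every network and every budget.

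## KEYWORDS

Social Networks; Cascades; Overexposure; Product Appeal; Groupon Effect; Percolation

## 1 INTRODUCTION

A restaurant improves its menu. People who used to dismiss it now recommend it, and some of their friends are hard to please. The owner may end up worse off, even after choosing afresh whom to invite. A further improvement may repair the damage, and the next may bring it back. *How often, and by how much in total, can a better product earn less?*

This question belongs to the variant of influence maximization [9] introduced by Abebe, Adamic, and Kleinberg (henceforth **AAK**) [1], in which reaching a critical customer carries a penalty. AAK give a small unbudgeted instance whose optimal payoff falls when the appeal rises [1, Example 9], and they relate it to the Groupon effect [4]. They also observe that a firm can find its best appeal by solving a seeding problem at each of linearly many appeal levels.

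Irfan, Hancock, and Friel (henceforth **IHF**) [7] study the budgeted problem, which is NP-hard. They introduce cluster graphs, give algorithms for stars and bounded-degree trees, and formulate integer linear programs (ILPs). They point out that the payoff can oscillate as seeds are added, and they compare three appeal levels experimentally under uniform criticalities. We study oscillation in the appeal. We know of no earlier bound on the sum of the drops other than the trivial $O(n^2)$.

Other work on overexposure [8, 10] and on the trade-off between quality and seeding [5] uses different models.

Several of our tools are classical. McIlroy [11] analyzed the worst-case cost of merging sets when each merge costs the size of the smaller set, and Lemma 3.3 is a variant of that bound. Bollobás and Simon [3] showed that the expected cost is linear for randomly chosen unions. This does not extend to arbitrary networks: on a path, the expected cost has order $n\log n$. For random criticalities we instead use the standard description of cluster exploration as a random walk. We also use a two-cluster estimate in the spirit of Aizenman, Kesten, and Newman [2] and Hutchcroft [6], proved with the decision-tree argument of O'Donnell and Servedio [12].

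**Our Contributions.** We determine the worst-case sum of the drops up to an additive $O(n)$ for every budget (Theorem 3.1). We determine the worst-case number of oscillations of any amplitude up to $n/10$, within a constant factor (Theorem 3.5). As a consequence, $O(\varepsilon^{-1}\log(2/\varepsilon))$ calls to IHF's ILP suffice to choose the appeal with an additive payoff error of $\varepsilon n$ (Corollary 3.7). For sparse networks, we locate two transitions: from degree three to degree four, and from one seed to two (Theorem 3.8). Finally, we show that independent uniform criticalities remove the logarithmic factor in expectation on every network (Theorem 4.1).

## 2 MODELING A RISING APPEAL

Let $G=(V,E)$ be an undirected network with $n\ge2$ nodes. Node $v$ has a *criticality* $\theta_v\in(0,1]$. At *appeal* $\phi\in[0,1]$, it is *accepting* if $\theta_v\le\phi$ and *rejecting* otherwise. A cascade starts at the seeds and passes from each accepting node it reaches to all of that node's neighbors. Its payoff $\pi$ is the number of accepting nodes reached minus the number of rejecting nodes reached.

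A *cluster* $C$ is a connected component of the accepting nodes. Its *boundary* $\partial C$ is its set of rejecting neighbors. Seeding a rejecting node never helps, so a seed set amounts to a family $\mathcal S$ of clusters, with

$$\pi(\mathcal S)=\sum_{C\in\mathcal S}|C|-\Big|\bigcup_{C\in\mathcal S}\partial C\Big|.$$

IHF's *cluster graph* joins two clusters when their boundaries meet.

Fix a budget $1\le k\le n$. Let $F(\phi)$ be the largest payoff of a family of at most $k$ clusters. This is a step function with $F(0)=0$ and $0\le F\le n$. Its **total loss** is the sum of its downward jumps, and its **total gain** is the sum of its upward jumps. The total loss equals the total gain minus $F(1)$.

We say that $F$ makes **$N$ oscillations of amplitude $t$** if there are appeals $\phi_0<\dots<\phi_{2N}$ with

$$F(\phi_{2i-1})\ge t+\max\{F(\phi_{2i-2}),F(\phi_{2i})\}\qquad(1\le i\le N).$$

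**Conventions.** We write $\log$ for $\log_2$ and $x^+$ for $\max\{x,0\}$. All implied constants are absolute.

Breaking ties among criticalities only inserts more values into the sequence taken by $F$. For upper bounds, we therefore let nodes accept one per *step* and write $F_i$ for the optimum after $i$ steps. For lower bounds, we specify criticalities by listing the sets of nodes that accept, in order. Unlisted nodes, including isolated nodes added as padding, have criticality 1.

**Example.** Take a path $g_0,\dots,g_{r+1}$ and attach $t+1$ leaves to each of $g_0,\dots,g_r$. Let $g_0$ accept, then its leaves, then $g_1$, then its leaves, and so on. There is only one cluster. For $1\le i\le r$, its payoff is $i(t+2)-1$ just before $g_i$ accepts and is $t$ smaller just afterwards. Thus $(r+1)(t+2)+1$ nodes give $r$ oscillations of amplitude $t$, for every budget.

**Budget Insight.** Suppose that $v$ accepts and joins several clusters together. Without a budget, we could already have seeded all of them, so $F$ rises by at most 2. Since $F(1)=n$ in this case, the total loss is at most $n$. With a budget, a merge also saves seeds. The resulting gain can be lost to overexposure and then won again by the same nodes in a larger merge.

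## 3 WORST-CASE BOUNDS

Our first result measures how far this repetition can go.

**Theorem 3.1.** *For $1\le k\le n$, the maximum total loss over all $n$-node networks and all criticalities is*

$$\frac n2\log\frac{n}{k+\log n}+O(n).$$

### 3.1 Merging Clusters: The Upper Bound

We repeatedly use the following immediate consequence of the payoff formula.

**Property 3.1.** *Removing a cluster $C$ from a family lowers its payoff by at most $|C|$.*

Let $a<b$ be steps. The *pieces* of a cluster $D$ at step $b$ are the clusters at step $a$ contained in $D$. If $D$ has any pieces, fix a largest one and call the others *minor*.

**Lemma 3.2.** *For every $\rho\ge0$,*

$$F_b-F_a\le k\rho+2(b-a)+\sum_{D:\,|D|>\rho}\ \sum_{X\text{ minor in }D}\min\{|X|,n/k\}.$$

**Proof.** Take an optimal family at step $b$. Remove its clusters of size at most $\rho$, losing at most $k\rho$. Replace each remaining cluster by all its pieces and evaluate the family at step $a$. Only the $b-a$ nodes that changed status can contribute less than before, each by at most 2.

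If this family contains $m$ minor pieces, it has at most $k+m$ members. Keep the $k$ largest. At most $m$ members are discarded, and the $i$th smallest of them is no larger than the $i$th smallest minor piece. Each discarded member also has size at most $n/k$, because $k$ disjoint clusters are at least as large. Now apply Property 3.1. □

When a node $v$ accepts at step $i$, let $C_1,\dots,C_d$ be the clusters adjacent to it just beforehand, with sizes $s_1\ge\dots\ge s_d$. Define

$$Y_i(\tau)=\sum_{j\ge2}\min\{s_j,\tau\}.$$

Lemma 3.2 with $\rho=0$ gives

$$F_i-F_{i-1}\le 2+Y_i(n/k).\tag{1}$$

**Lemma 3.3.** *Let $1\le\sigma\le\tau$, and let $p$ be the number of steps with $s_1\ge\sigma$. Then*

$$\sum_iY_i(\tau)\le\frac n2\log\tau-\frac p2\log\sigma+2n.$$

**Proof.** Carry out each step by merging $C_2,\dots,C_d$ into $C_1$ one at a time and then attaching $v$. A merge of sets of sizes $x\le y$ costs $\min\{x,\tau\}$.

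Give each accepting node in a set of size $s$ the potential $\frac12\log\min\{s,\tau\}$. The total potential never decreases and ends at no more than $\frac n2\log\tau$. The attachments supply at least $\frac p2\log\sigma$ of it. There are three kinds of merges.

1. If $x+y\le\tau$, the potential rises by $\frac{x+y}2H\big(\frac x{x+y}\big)\ge x$. Here $H$ is the binary entropy, which satisfies $H(z)\ge2z$ on $[0,\frac12]$.
2. If $x<\tau<x+y$, charge one unit to each node of the smaller set. No node is charged twice.
3. If $x\ge\tau$, the number of sets of size at least $\tau$ falls by one. That number rises only when at least $\tau$ nodes enter such a set for the first time. Hence there are at most $n/\tau$ of these merges.

The last two kinds cost at most $n$ each. □

**Proof. (Thm 3.1, upper bound)** By (1) and Lemma 3.3 with $\sigma=1$, the total gain is at most $\frac n2\log\frac nk+4n$. This settles the case $k\ge\log n$.

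Now let $k<\log n$, and assume without loss of generality that $n$ is large. Set $\sigma=\sqrt n$, let $p$ be as in Lemma 3.3, and set $\tau=p+k\sigma$. Let $W_i$ be the total size of the $k$ largest clusters at step $i$. This quantity is nondecreasing, and $F_i\le W_i$.

A node that borders a cluster of size at least $\sigma$ still borders one when it accepts, so there are only $p$ such nodes. Selecting those of the $k$ largest clusters that have size at least $\sigma$ therefore shows that $F_i\ge W_i-\tau$. Thus $F_i-F_{i-1}\le W_i-W_{i-1}+\tau$. Together with (1), this gives

$$F_i-F_{i-1}\le W_i-W_{i-1}+2+\min\Big\{\tau,\sum_{j\ge2}s_j\Big\}\le W_i-W_{i-1}+2+Y_i(\tau).$$

Write $p=xn/\log n$. Since $k\sigma\le n/\log n$, Lemma 3.3 bounds the total gain by

$$\frac n2\log\frac n{\log n}+\frac n2\Big(\log(1+x)-\frac x2\Big)+5n.$$

The expression in parentheses is bounded above for $x\ge0$. □

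### 3.2 Tournament Networks: The Lower Bound

We merge clusters in a knockout tournament and cancel each gain by exposing the merged cluster to a common pool of rejecting nodes. Let $L_j=8\cdot2^j$.

**Lemma 3.4.** *Let $J\ge0$, $M\ge k$, and $\beta_0,\dots,\beta_{J-1}\in\{0,\dots,k\}$ be integers, and put $M_j=M2^{J-j}$. There is an instance with at most $ML_J+\sum_j\beta_jL_j$ nodes whose schedule has $J$ consecutive rounds with the following property. If $\beta_j\ge1$, then in round $j$ the function $F$ makes at least $(M_j/2-k)/\beta_j$ oscillations of amplitude $\beta_jL_j$.*

**Proof.** A level-0 *block* is a three-node path, called its *core*, with two *ports* attached to the middle node. To build a level-$(j+1)$ block, take a pair of level-$j$ blocks and join a port of one to a port of the other. Attach a new node, the *gate*, to one of these ports, and attach two new ports to the gate. The new core consists of everything except the new ports. By induction, a level-$j$ core has $L_j-5$ nodes.

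The network consists of $M$ level-$J$ blocks and disjoint *pools* $Q_0,\dots,Q_{J-1}$, with $|Q_j|=\beta_jL_j$. Every gate added to a pair of level-$j$ blocks is adjacent to all of $Q_j$. Write $Q_{<j}=Q_0\cup\dots\cup Q_{j-1}$.

The level-0 cores accept first. At the start of round $j$, the clusters will be the $M_j$ level-$j$ cores. Each is bordered by its two ports and by $Q_{<j}$. We *merge* a pair by letting its four ports accept. We then *expose* it by letting its gate accept, which turns it into a level-$(j+1)$ core.

Define the *weight* of a cluster as its size minus its number of boundary nodes outside the pools. An unmerged core has weight $w_j=L_j-7>0$. A merged pair has weight $w_{j+1}=w_j+L_j$, both before and after exposure. Only pool nodes border more than one cluster. The payoff of a nonempty family is therefore its total weight minus $|Q_{<j}|$, with a further deduction of $|Q_j|$ if it contains an exposed pair.

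If $\beta_j\ge1$, begin round $j$ by merging $k-\beta_j$ pairs. While at least $\beta_j$ pairs remain unmerged, merge a batch of $\beta_j$ pairs and then expose that batch. There are at least $(M_j/2-k)/\beta_j$ batches. End every round by merging and exposing whatever remains.

Put $h=kw_{j+1}-|Q_{<j}|$. After a batch is merged, there are $k$ merged, unexposed pairs, so $F\ge h$.

Before a batch is merged and after it is exposed, there are only $k-\beta_j$ such pairs. A nonempty family with no exposed pair then has weight at most $kw_{j+1}-\beta_jL_j$, and a family with an exposed pair pays for $Q_j$. In either case, the payoff is at most $h-\beta_jL_j$. This number is positive because $\sum_{i\le j}|Q_i|\le k(w_{j+1}-w_0)$, so it also bounds the payoff of the empty family. Each batch thus gives one oscillation. □

**Proof. (Thm 3.1, lower bound)** Put $K=k+\lceil\log n\rceil$. If $n<8(K+1)$, the main term is $O(n)$ and there is nothing to prove. Otherwise, take the largest $J$ with $L_J(K+1)\le n$. Set $M=\lfloor n/L_J\rfloor-1\ge K$ and all $\beta_j=1$. The instance has at most $n$ nodes, and its total loss is at least

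$$\sum_{j<J}\Big(\frac{M_j}2-k\Big)L_j\ \ge\ \frac{JML_J}2-kL_J\ \ge\ \frac{Jn}2-(J+k)L_J\ \ge\ \frac{Jn}2-n.$$

Finally, $J\ge\log\frac n{K+1}-4$. □

### 3.3 Counting Oscillations

**Theorem 3.5.** *Let $1\le k\le n$ and $1\le t\le n/10$ be integers, and put $\mu=\min\{t,k,n/t,n/k\}$. The maximum number of oscillations of amplitude $t$ over all $n$-node instances is*

$$\Theta\Big(\frac nt\log(2\mu)\Big).$$

To prove the theorem, we first identify the intervals in which $F$ can rise by $t$. Set $\rho=t/(2k)$ and $\tau=\min\{t,n/k\}$. In the notation of Lemma 3.2, call an interval of steps $(a,b]$ *busy* if

$$2(b-a)+\sum_{D:\,|D|>\rho}\ \sum_{X\text{ minor in }D}\min\{|X|,\tau\}\ \ge\ t/2.\tag{2}$$

**Lemma 3.6.** *If $(a,b]$ is not busy, then $F_b-F_a<t$. Any collection of disjoint busy intervals has at most $\frac{2n}t(5+\log(2\mu))$ members.*

**Proof.** If (2) fails, each term $\min\{|X|,\tau\}$ is less than $t$ and hence equals $\min\{|X|,n/k\}$. Lemma 3.2 gives the first claim.

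Now sum the left side of (2) over disjoint intervals. The terms $2(b-a)$ contribute at most $2n$. A cluster with $m$ minor pieces of size at least $\tau$ requires $m$ merges of the third kind in Lemma 3.3 during its interval. Such pieces therefore contribute at most $n$.

For each smaller minor piece, charge one unit to each of its nodes. During an interval in which a node is charged, the size of its cluster starts below $\tau$, at least doubles, and ends above $\rho$. If the node is charged $z\ge2$ times, then $2^{z-2}\max\{\rho,1\}<\tau$. Since $\tau/\max\{\rho,1\}\le2\mu$, we get $z\le2+\log(2\mu)$. The whole sum is thus at most $n(5+\log(2\mu))$. □

**Proof. (Thm 3.5)** The rising parts of the oscillations are disjoint busy intervals, which gives the upper bound. If $\mu<2^9$, the example in Section 2 gives the lower bound, with $r=\lfloor\frac{n-1}{t+2}\rfloor-1\ge\frac n{10t}$.

Suppose $\mu\ge2^9$. Take the largest $J$ with $L_J\le\min\{t,n/(8k)\}$, and set $M=\lfloor n/(2L_J)\rfloor\ge4k$. Call round $j$ *active* if $L_j\ge t/k$. Set $\beta_j=\lceil t/L_j\rceil$ in active rounds and $\beta_j=0$ otherwise. In an active round, $\beta_j\le k$ and $t\le\beta_jL_j\le2t$.

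The ratio $\min\{t,n/(8k)\}/\max\{8,t/k\}$ lies between $\mu/64$ and $\mu$. The number of active rounds therefore lies between $\log\mu-8$ and $\log\mu$. The blocks use at most $n/2$ nodes, and the pools use at most $2t\log(n/t)\le n/2$. By Lemma 3.4, each active round gives at least

$$\frac{M_j}{4\beta_j}=\frac{ML_J}{4\beta_jL_j}\ge\frac n{32t}$$

oscillations of amplitude $t$. We concatenate the rounds by keeping the lower of the two troughs at each junction. □

**Corollary 3.7.** *With $t$ and $\mu$ as above, one can compute in polynomial time a list of $O(\frac nt\log(2\mu))$ appeals with the following property. For every nondecreasing production cost $\kappa$, some listed appeal maximizes $F(\phi)-\kappa(\phi)$ to within an additive $t$.*

**Proof.** List the appeal 0 and scan the criticality values in increasing order. List a value whenever the interval of steps since the last listed value is busy. This test uses only cluster sizes. Lemma 3.6 bounds the length of the list. It also shows that, for any $\phi$, the last listed $\phi'\le\phi$ satisfies $F(\phi')>F(\phi)-t$. Moreover, $\kappa(\phi')\le\kappa(\phi)$. □

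For $t=\varepsilon n$, the firm needs to solve only $O(\varepsilon^{-1}\log(2/\varepsilon))$ ILPs, whatever the network and the budget.

### 3.4 Sparse Networks

Tournament networks have large degrees. They also violate IHF's assumption that a rejecting node borders at most two clusters [7, Assumption 3.1]. We next show that the logarithmic factor can occur without either feature once there are two seeds.

**Theorem 3.8.**

1. *If $G$ has maximum degree at most three, then $F$ is nondecreasing for every budget.*
2. *If $k=1$, the total loss is at most $|E|$.*
3. *There is a constant $c$ such that, for $2\le k\le n/c$, some planar instance of maximum degree four has total loss $\Omega(n\log(n/k))$. At every appeal, this instance satisfies IHF's assumption and its cluster graph is a disjoint union of stars.*

**Proof.** *Part 1.* A cluster $C$ contains at least $|C|-1$ edges, so $|\partial C|\le|C|+2$. Take an optimal family and let $v$ accept. If $v$ does not border the family, the payoff is unchanged.

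Otherwise, replace the selected clusters adjacent to $v$ by the new cluster of $v$. The contribution of $v$ rises by 2. At most two neighbors of $v$ lie outside the selected clusters, and each costs at most 1. Indeed, such a neighbor either is rejecting or brings in a cluster $C$ with at most $|C|+1$ boundary nodes other than $v$.

*Part 2.* When $v$ accepts and forms the cluster $C$, let $\delta=\pi(C)-\sum_j\pi(C_j)$. These changes telescope to $n$. Also, $-\delta$ is at most the number of neighbors of $v$ that are still rejecting, and those numbers sum to $|E|$. Hence $\sum\delta^+\le n+|E|$.

Let $\Gamma=\sum_C\pi(C)^+$, summed over all current clusters. It rises by at most $\delta^+$ in a step and goes from 0 to $n$, so its drops sum to at most $|E|$. If $F$ drops, then the best cluster was some $C_j$. The drop is at most $\pi(C_j)^+-\pi(C)^+$, which is at most the drop in $\Gamma$.

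*Part 3.* A *cell* has an upper and a lower path of four nodes each. It has four *rung* nodes, the $i$th adjacent to the $i$th node of both paths. All four upper nodes and two of the lower nodes have one leaf each.

Place $N$ cells in a row. Connect consecutive upper paths through a *link*, which is a path of two new nodes. Do the same for the lower paths, and attach a link at each of the four free ends. The network is planar, has maximum degree four, and has $22N+4$ nodes.

The upper and lower paths accept first. Rungs and leaves have criticality 1. We *open* a link by letting both its nodes accept. Counting nodes gives two facts:

- An upper cluster spanning $x$ cells has payoff $(6x-2)-(8x+2)=-2x-4$.
- A lower cluster spanning $y$ cells has payoff $(6y-2)-(6y+2)=-4$. It contributes $4y-4$ if its rungs are already paid for.

Put $m=k-1$. A level-$j$ *unit* consists of $x=2m2^j$ consecutive cells that carry one upper cluster and $2m$ lower clusters of $2^j$ cells each. Different units share no boundary nodes.

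No family of at most $k$ clusters has positive payoff within a unit. If it omits the upper cluster, this follows from the second fact. If it includes the upper cluster, its lower clusters span at most $x/2$ cells and contribute at most $2x$. Thus $F=0$ whenever the row is partitioned into units.

Take $N=2m2^J$, with $J$ as large as $22N+4\le n$ allows. Open the upper links that form the level-0 units at the same time as the paths accept. In round $j=0,\dots,J-1$, group the level-$j$ units into consecutive pairs $(U,U')$ and process each pair as follows.

1. Open alternate lower links in $U$, leaving $m$ lower clusters. Selecting all $k$ clusters of $U$ now earns $2x-4k$, which is at least $x$ when $j\ge2$.
2. Open alternate lower links in $U'$ and the upper link between $U$ and $U'$. This creates a level-$(j+1)$ unit, so $F$ returns to 0.

The total loss is at least $(J-2)N/2$, where $N\ge(n-4)/44$ and $J=\log(n/k)-O(1)$. Only rungs are shared between clusters, each by two, and each lower cluster lies under a single upper cluster. This gives the stated cluster graphs. □

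The example in Section 2 with $t=1$ has maximum degree four and total loss $\Omega(n)$. At maximum degree four, the worst case is therefore $\Theta(n)$ with one seed and $\Theta(n\log n)$ with two.

## 4 RANDOM CRITICALITIES

We now draw criticalities uniformly, as in IHF's experiments, while leaving the network arbitrary.

**Theorem 4.1.** *If the criticalities are independent and uniform on $(0,1]$, then the expected total loss is $O(n)$ for every $n$-node network and every budget. For all large $n$, there is a network on which it is $\Omega(n)$ for every budget.*

We bound the gains below appeal $\frac12$ and the losses above it.

### 4.1 Setup

At a fixed appeal $\phi$, nodes accept independently with probability $\phi$. Write $q=1-\phi$. Let $F^{+v}$ and $F^{-v}$ be the optimal payoffs when $v$ is forced to accept and to reject. Conditioning on $\theta_v=\phi$ shows that the expected loss over a range of appeals is the integral of the *loss rate*

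$$\sum_v\mathbb E\,(F^{-v}-F^{+v})^+ .$$

The expected gain is the integral of the *gain rate*, defined with the difference reversed. With $v$ forced to reject, let $C_1,\dots,C_{d_v}$ be its adjacent clusters, with sizes $s_1\ge s_2\ge\cdots$. Put $Y_v(\tau)=\sum_{j\ge2}\min\{s_j,\tau\}$.

For $S\subseteq V$, let $V(S)$ be the set of nodes reached from $S$, including $S$. Reveal these nodes one at a time, always choosing a seed or a neighbor of a revealed accepting node. Record $+1$ for acceptance and $-1$ for rejection, and continue with fresh coins when the cascade ends. The partial sums $Z_m$ form a random walk, and $\pi(S)=Z_{|V(S)|}$. Hoeffding's inequality gives, for either sign and any $y\ge0$,

$$\Pr\big[\pm(Z_m-(2\phi-1)m)\ge y\big]\le e^{-y^2/(2m)}.\tag{3}$$

**Lemma 4.2.** *For $\frac14\le\phi<1$ and $\tau\ge1$, we have $\sum_v\mathbb E\,Y_v(\tau)=O(n\sqrt{\tau/q})$.*

**Proof.** Let $K_u$ be the size of the cluster of $u$, with $K_u=0$ if $u$ rejects. To decide whether $K_u>s$, explore from $u$ until the cascade ends or $s+1$ accepting nodes are found. The number $T$ of inspected nodes satisfies $\mathbb ET\le(s+1)/\phi$.

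Let $\xi$ be the number of accepting nodes inspected minus $\phi T$. This is a stopped martingale, so $\mathbb E\xi^2=\phi q\,\mathbb ET$. Differentiating the probability of each outcome of the exploration and applying Cauchy–Schwarz gives

$$\frac d{d\phi}\Pr[K_u>s]=\frac{\mathbb E[\xi\mathbf 1_{K_u>s}]}{\phi q}\le4\sqrt{\frac{s+1}q}.$$

Define the nondecreasing function $g$ by $g(0)=0$ and $g(s)=\log\frac{s(1+\tau)}{s+\tau}$ for $s\ge1$. Then $g(1)=0$, and for $s\ge1$,

$$g(s+1)-g(s)\le\frac{2\tau}{s(s+\tau)},\qquad s\big(g(2s)-g(s)\big)\ge\frac{s\tau}{2s+\tau}\ge\frac{\min\{s,\tau\}}3.$$

Put $\Phi=\sum_ug(K_u)$. When $v$ accepts, the cluster of every node in $C_2,\dots,C_{d_v}$ at least doubles, so $\Phi$ rises by at least $Y_v(\tau)/3$. Since $\mathbb E\Phi$ is multilinear in the individual acceptance probabilities, its derivative in $\phi$ is the sum of these expected rises. Therefore

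$$\sum_v\mathbb EY_v(\tau)\le3\frac{d\,\mathbb E\Phi}{d\phi}\le\frac{24n}{\sqrt q}\sum_{s\ge1}\frac{\tau\sqrt{s+1}}{s(s+\tau)}=O\big(n\sqrt{\tau/q}\big).\qquad\square$$

### 4.2 Low-Quality Products

Below appeal $\frac12$, an extra seed is worth little, so the seeds saved by a merge produce little gain.

**Lemma 4.3.** *The expected gain over appeals in $(0,\frac12]$ is $O(n)$.*

**Proof.** Write $\phi=\frac12-\varepsilon$ with $\varepsilon>0$, and put $\ell=\ln(en/k)\ge1$. Call an outcome *regular* if every $S\subseteq V$ satisfies

$$\big|\pi(S)+2\varepsilon|V(S)|\big|\le4\sqrt{|V(S)|\,j\ell},\qquad\text{where }j=\max\{|S|,k\}.$$

At most $(en/j)^j\le e^{j\ell}$ sets have a given value of $j$, and $e^{j\ell}\ge(en/k)^k\ge en$. By (3) and a union bound over $j$, $S$, and $|V(S)|$, an outcome is irregular with probability at most $2n^2(en)^{-7}\le n^{-2}$.

In a regular outcome, let $\mathcal T$ be a family with $\pi(\mathcal T)\ge0$, and put $j=\max\{|\mathcal T|,k\}$. Regularity implies that

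$$\mathcal T\text{ reaches at most }4j\ell/\varepsilon^2\text{ nodes.}\tag{4}$$

It follows that every subfamily $\mathcal T'$ has $|\pi(\mathcal T')|\le16j\ell/\varepsilon$.

*The value of a seed.* Suppose also that $|\mathcal T|=j>k$. Let $z$ count the rejecting nodes that border at least two members of $\mathcal T$. Keeping each member independently with probability $\frac12$ gives a subfamily of expected payoff at most $\pi(\mathcal T)/2-z/4$. Hence $z\le96j\ell/\varepsilon$, and

$$\sum_{C\in\mathcal T}\big(\pi(\mathcal T)-\pi(\mathcal T\setminus\{C\})\big)=\pi(\mathcal T)+z\le112j\ell/\varepsilon.$$

Some member can therefore be removed at a cost of at most $\lambda=112\ell/\varepsilon$. Repeat this until $k$ members remain or the payoff is negative. Since $F\ge0$, every family in a regular outcome satisfies

$$F\ge\pi(\mathcal T)-\lambda(|\mathcal T|-k)^+.\tag{5}$$

*Case 1: $\varepsilon\le1/(4\ell)$.* Suppose that the outcome with $v$ forced to reject is regular. This fails with probability at most $2n^{-2}$. Take a family attaining $F^{+v}$. If it omits the cluster of $v$, then $F^{+v}\le F^{-v}$.

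Otherwise, replace that cluster by $C_1,\dots,C_{d_v}$, losing at most 2. Remove each $C_j$ with $j\ge2$ and $s_j\le\lambda$, and then apply (5). This gives

$$F^{+v}-F^{-v}\le2+Y_v(\lambda).$$

In the exceptional case, the difference is at most $n$. By Lemma 4.2, the gain rate is $O(n\sqrt{\ell/\varepsilon})$. Its integral over $0<\varepsilon\le1/(4\ell)$ is $O(n)$.

*Case 2: $\varepsilon>1/(4\ell)$.* The gain rate equals $\mathbb ER/\phi$, where

$$R=\sum_{v\text{ accepting}}(F-F^{-v})^+.$$

Let $A$ be the number of accepting nodes. Fix an optimal family, and let $B$ be the total size of its clusters. Only these $B$ nodes contribute to $R$. For each such $v$, splitting its cluster and keeping the $k$ largest members of the family shows that

$$F-F^{-v}\le2+(d_v-1)^+B/k.$$

The number $d_v$ is at most the degree of $v$ in a fixed spanning tree of its cluster. Hence the numbers $(d_v-1)^+$ sum to at most $B$, and $R\le B(2+B/k)$.

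In a regular outcome, (4) gives $B\le\min\{A,64k\ell^3\}$. Since $k\ell^9=O(n)$,

$$R\le66\ell^3\sqrt{64k\ell^3A}=O(\sqrt{nA}).$$

In every outcome, $R\le nA\le n\sqrt{nA}$. Using $\mathbb EA=\phi n$, the bound $n^{-2}$ on the probability of irregularity, and Cauchy–Schwarz, we get $\mathbb ER=O(n\sqrt\phi)$. The gain rate is thus $O(n/\sqrt\phi)$, whose integral is $O(n)$. □

### 4.3 High-Quality Products

Above appeal $\frac12$, clusters with very negative payoffs are rare, so being joined to an unwanted cluster does little harm.

**Lemma 4.4.** *The expected loss over appeals in $(\frac12,1]$ is $O(n)$.*

**Proof.** Write $\phi=\frac12+\varepsilon<1$ and put $\lambda=\varepsilon^{-3/2}$. Call a cluster $C$ *toxic* if $-\pi(C)>\min\{|C|,\lambda\}$. For a node $v$, put $\delta_j=(-\pi(C_j))^+$. Let $r_v$ count the rejecting neighbors of $v$ that border none of the $C_j$.

Take a family attaining $F^{-v}$ and let $v$ accept. If no $C_j$ is selected, nothing is lost. Otherwise, we have two options:

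- Replace the selected $C_j$ by the new cluster. This loses at most $r_v$ plus the sum of $\delta_j$ over the unselected $C_j$.
- Remove the selected $C_j$. If $C_1$ is unselected, this loses at most $\sum_{j\ge2}s_j$.

Whether or not $C_1$ is selected, it follows that

$$\begin{aligned}(F^{-v}-F^{+v})^+&\le r_v+\sum_{j\ge2}\delta_j+\min\Big\{\delta_1,\sum_{j\ge2}s_j\Big\}\\&\le r_v+2Y_v(\lambda)+\sum_{j:\,C_j\text{ toxic}}|\partial C_j|.\end{aligned}\tag{6}$$

*The term $r_v$.* For a neighbor $u$ of $v$, let $\mathcal B_u$ be the event that no cluster is adjacent to both $u$ and $v$ when both are forced to reject. This event does not depend on the status of $u$, so $\mathbb Er_v=q\sum_u\Pr[\mathcal B_u]$.

If $\mathcal B_u$ holds and $u$ accepts, then $u$ is the only neighbor of $v$ in its cluster $C_j$. Hence $\phi\sum_u\Pr[\mathcal B_u]\le\mathbb Ed_v$. Since $q\le\phi$,

$$\mathbb Er_v\le\mathbb Ed_v\le1+\mathbb EY_v(\lambda).$$

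*The toxic term.* A toxic cluster with $|C|+|\partial C|=m$ has payoff below $-\min\{m/3,\lambda\}$. Let $p_m=\Pr[Z_m<-\min\{m/3,\lambda\}]$. The expectation of the last term of (6), summed over $v$, is

$$\frac1q\,\mathbb E\sum_{C\text{ toxic}}|\partial C|^2\le\frac nq\sum_{m\ge1}m^2p_m,$$

where the inequality follows by exploring from each of the $n$ nodes.

By (3), $p_m\le e^{-m/18}$ if $m\le3\lambda$, and $p_m\le e^{-2\varepsilon^2m-2\varepsilon\lambda}$ otherwise. Also, $p_m\le mq$, because the event requires a rejection. Taking geometric means of these bounds gives

$$\sum_mm^2p_m\le\sqrt q\sum_mm^{5/2}\big(e^{-m/36}+e^{-\varepsilon^2m-\varepsilon\lambda}\big)=O\Big(\sqrt q\,\big(1+\varepsilon^{-7}e^{-1/\sqrt\varepsilon}\big)\Big)=O(\sqrt q).$$

Combining these estimates with Lemma 4.2, the loss rate is $O(n\,\varepsilon^{-3/4}q^{-1/2})$. Its integral over $\frac12<\phi<1$ is $O(n)$. □

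**Proof. (Thm 4.1)** Since $F(0)=0$ and $F\ge0$, the loss up to appeal $\frac12$ is at most the gain up to that appeal. Lemmas 4.3 and 4.4 give the upper bound.

For the lower bound, join a root to $\lfloor(n-1)/4\rfloor$ middle nodes, each with three leaves, and pad with isolated nodes. Fix $\phi\in[0.6,0.9]$ and force a middle node $v$ to accept. Given that the root accepts, the other branches contribute independently to the payoff of its cluster, each with mean $(2\phi-1)(1+3\phi)>0$. For large $n$, the following therefore hold together with probability bounded away from zero: the root accepts, the three leaves of $v$ reject, and the root's cluster has payoff at least 2.

All other clusters are then single nodes, so every optimal family contains the root's cluster. Making $v$ reject changes the payoff of that family by $-2+3=1$. The loss rate is thus $\Omega(n)$ throughout $[0.6,0.9]$. □

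## 5 CONCLUSION

We have measured how far the optimal budgeted payoff can be from increasing in the product appeal. A seed budget lets the same nodes take part in gains and losses at many scales. This happens already with two seeds on planar networks of maximum degree four. Independent uniform criticalities bring the expected total loss back to the linear order of the unbudgeted case.

Two questions remain open. Is the total loss $O(n)$ for every budget when the network itself is a tree? Under independent uniform criticalities, is the expected optimal payoff nondecreasing above appeal $\frac12$ on every network?

## REFERENCES

[1] Rediet Abebe, Lada A. Adamic, and Jon Kleinberg. 2018. Mitigating Overexposure in Viral Marketing. In *AAAI 2018*. arXiv:1709.04123.

[2] Michael Aizenman, Harry Kesten, and Charles M. Newman. 1987. Uniqueness of the Infinite Cluster and Continuity of Connectivity Functions for Short and Long Range Percolation. *Communications in Mathematical Physics* 111.

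[3] Béla Bollobás and István Simon. 1993. Probabilistic Analysis of Disjoint Set Union Algorithms. *SIAM Journal on Computing* 22.

[4] John W. Byers, Michael Mitzenmacher, and Georgios Zervas. 2012. The Groupon Effect on Yelp Ratings: A Root Cause Analysis. In *EC 2012*.

[5] Arastoo Fazeli, Amir Ajorlou, and Ali Jadbabaie. 2014. Optimal Budget Allocation in Social Networks: Quality or Seeding. arXiv:1404.1405.

[6] Tom Hutchcroft. 2020. Locality of the Critical Probability for Transitive Graphs of Exponential Growth. *Annals of Probability* 48.

[7] Mohammad T. Irfan, Kim Hancock, and Laura M. Friel. 2022. Cascades and Overexposure in Social Networks: The Budgeted Case. In *AAMAS 2022*.

[8] Shankar Iyer and Lada A. Adamic. 2019. When Can Overambitious Seeding Cost You? *Applied Network Science* 4.

[9] David Kempe, Jon Kleinberg, and Éva Tardos. 2003. Maximizing the Spread of Influence through a Social Network. In *KDD 2003*.

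[10] Grigorios Loukides, Robert Gwadera, and Shing-Wan Chang. 2020. Overexposure-Aware Influence Maximization. *ACM Transactions on Internet Technology* 20.

[11] M. D. McIlroy. 1974. The Number of 1's in Binary Integers: Bounds and Extremal Properties. *SIAM Journal on Computing* 3.

[12] Ryan O'Donnell and Rocco A. Servedio. 2007. Learning Monotone Decision Trees in Polynomial Time. *SIAM Journal on Computing* 37.
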